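\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\qed}{\hspace*{\fill}$\blacksquare$\par\medskip}
\newcommand{\proof}{\noindent{\it Proof}. }
\newcommand{\step}[1]{\par\medskip\noindent{\bf Step #1}. }
\begin{document}

\begin{center}
{\Large\bf From convergence in law to convergence in total variation for polynomials in i.i.d.\ variables with an arbitrary density, under Feller's tail condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract}: We study polynomials of bounded degree, and of degree at most $\ell$ in each variable, in independent copies of a random variable $X$. If $X$ has a density and $X^\ell$ satisfies Feller's tail condition, then convergence in law to a nonconstant limit forces the limit to have a density and the convergence to hold in total variation. The density need not be bounded or regular, and $X$ need not be integrable. When vague convergence is allowed, these two assumptions are also necessary. If $X$ has a density and $E[X^{2\ell}]<\infty$, we prove the same conclusion for polynomial vectors whose limit does not lie on an algebraic hypersurface. No moment of lower order is sufficient.}

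\section{Introduction and main results}

For random vectors $F,G$ in $\R^k$, the Fortet--Mourier and total variation distances are
\[
d_{FM}(F,G)=\sup_{|h|\le1,\ {\rm Lip}(h)\le1}|Eh(F)-Eh(G)|,\qquad
d_{TV}(F,G)=\frac12\sup_{|h|\le1}|Eh(F)-Eh(G)|.
\]
The first one describes convergence in law. The second one is much more demanding, even among laws with bounded densities. For instance, the uniform law on $\bigcup_{0\le j<n}[\frac jn,\frac jn+\frac1{2n}]$ tends weakly to the uniform law on $[0,1]$, but stays at total variation distance $\frac12$ from it.

Nourdin and Poly found that such oscillations do not occur for polynomials of bounded degree with a nonconstant limit. They proved this for Gaussian variables in \cite{NP1}, and for multilinear polynomials in independent log-concave Gamma or Beta variables in \cite{NP2}. Three lines of later work are relevant here. First, Kosov \cite{K1} treated all polynomials in log-concave vectors. Kosov and Zhukova \cite{KZ2} extended this, with rates, to $\R^k$-valued maps of degree $d$ whose limit satisfies no polynomial equation of degree at most $d^{k-1}$; see \cite{NNP} for an earlier Gaussian result. Second, the invariance principles of \cite{NP3,BC,KZ1} give convergence in total variation for polynomials with small influences, when the law of the variables dominates a multiple of the Lebesgue measure on an interval. Third, regularity estimates are known for product measures with densities of bounded variation \cite{K2} or with bounded densities \cite{K3}. Those of \cite{K3} are governed by the largest leading coefficients, which tend to zero already for normalized sums.

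Our aim is to determine which laws have the property discovered in \cite{NP2}. Let $X_1,X_2,\dots$ be independent copies of a real random variable $X$. Let $\Pol_{d,\ell}$ be the set of real polynomials, in any finite number of variables, of total degree at most $d$ and of degree at most $\ell$ in each variable. Thus $\ell=1$ gives the multilinear polynomials of \cite{NP2}, and $\ell=d$ gives all polynomials of degree at most $d$. The relevant condition is
\begin{equation}\label{feller}
\limsup_{t\to\infty}\frac{t^{2\ell}P(|X|>t)}{E[X^{2\ell};|X|\le t]}<\infty .
\end{equation}
This is Feller's condition for the stochastic compactness of sums of copies of $X^\ell$, see \cite{Fe,Pr}. It holds if $E[X^{2\ell}]<\infty$. It also holds, for every $\ell$, if $\limsup_{t\to\infty}P(|X|>2t)/P(|X|>t)<1$, as one sees by restricting the expectation to $t/2<|X|\le t$. Recall that vague convergence is tested on continuous functions with compact support, so that mass may escape to infinity.

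\begin{theorem}\label{main}
Let $1\le\ell\le d$ and let $X$ be nonconstant. The following are equivalent.
\begin{enumerate}
\item[(a)] $X$ has a density and satisfies \eqref{feller}.
\item[(b)] Whenever $Q_n\in\Pol_{d,\ell}$ and the laws $\mu_n$ of $F_n=Q_n(X_1,\dots,X_{m_n})$ converge vaguely to a measure $\mu$ which is not a unit point mass, $\mu$ is absolutely continuous and $|\mu_n-\mu|(J)\to0$ for every bounded interval $J$.
\end{enumerate}
In particular, under (a), if $F_n$ converges in law to a nonconstant $F_\infty$, then $F_\infty$ has a density and $d_{TV}(F_n,F_\infty)\to0$.
\end{theorem}

So the theorem of \cite{NP2} is true for every density with finite variance. It is true without multilinearity for all Gamma, Beta, lognormal, Student, Pareto and stable laws, and for the uniform law on a Cantor set of positive measure. Our second result concerns vectors.

\begin{theorem}\label{vector}
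Let $1\le\ell\le d$ and $k\ge1$. Assume that $X$ has a density and that $E[X^{2\ell}]<\infty$. Let $Q_n\in(\Pol_{d,\ell})^k$, and suppose that $F_n=Q_n(X_1,\dots,X_{m_n})$ converges in law to $F_\infty$. Then exactly one of the following holds:
\begin{enumerate}
\item[(i)] $H(F_\infty)=0$ almost surely, for some nonzero polynomial $H$ of degree at most $d^{k-1}$;
\item[(ii)] $F_\infty$ has a density on $\R^k$ and $d_{TV}(F_n,F_\infty)\to0$.
\end{enumerate}
\end{theorem}

This is the dichotomy of \cite{KZ2}, for i.i.d.\ variables that need not be log-concave. The order $2\ell$ cannot be lowered. Indeed, put $m_n=2^{n^2}$ and $y_n=(n!\,m_n)^{1/2}$. Let $\xi$ equal $y_n$ with probability $1/m_n$, $n\ge1$, and $0$ otherwise. Let $X=(\xi+U)^{1/\ell}$, with $U$ independent and uniform on $[0,1]$. Then $X$ has a density and all moments of order less than $2\ell$. Among $\xi_1,\dots,\xi_{m_n}$, a value above $y_n$ appears with probability $o(1)$, and the variance of $\sum_{i\le m_n}(U_i+\xi_i\ind_{\xi_i<y_n})$ is at most $m_n(1+\sum_{j<n}j!)=o(y_n^2)$. After a translation, $y_n^{-1}\sum_{i\le m_n}X_i^\ell$ therefore converges to a Poisson law, for which (i) and (ii) both fail.

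Unlike \cite{K1,KZ2}, we obtain no rate. We also stress that the necessity of \eqref{feller} is asserted for the vague formulation (b) only.

Since neither a diffusion operator nor the Carbery--Wright inequality is at our disposal, the proofs rest on two other ingredients.
\begin{enumerate}
\item[(1)] After most of its variables are frozen at random, a polynomial is almost a sum of functions of one variable, with an error that is small relative to its remaining fluctuations. Here we borrow from the theory of polynomial threshold functions. The reduction to a discrete cube comes from \cite{Pe,DRST,HKM}, relative increments are used in \cite{Ka}, and a Gaussian restriction theorem of this type is in \cite{KM}. We also use the antichain argument of Erd\H os \cite{Er}.
\item[(2)] We compare the polynomial with a conditionally regular variable, in the spirit of \cite{FP,DR}. A general density gives errors that are not summable over all scales. We therefore stop at a random scale (Theorem \ref{main}), or first regularize a bounded number of well chosen variables (Theorem \ref{vector}).
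\end{enumerate}

Section 2 contains the tools. Theorems \ref{main} and \ref{vector} are proved in Sections 3 and 4.

\section{Preliminaries}

We write $\X=(X_1,\dots,X_m)$ and let $\X'$ be an independent copy. A polynomial $Q$ is identified with $Q(\X)$, and $\|Q\|_q=(E|Q|^q)^{1/q}$. Positive constants $c,C$ may depend on the law of $X$, on the degrees, on $k$ and on the moment exponents. They never depend on the polynomial or on $m$. From Section 2.2 on, we assume (a).

\subsection{Smoothing}

Fix a real even Schwartz function $\phi$ on $\R^k$ whose Fourier transform is $1$ on $\{|\xi|\le1\}$ and $0$ on $\{|\xi|\ge2\}$. Put $\phi_s=s^{-k}\phi(\cdot/s)$ and $C_0=1+\int|\phi|$. The letter $g$ always denotes a continuous function with $|g|\le1$, and $g_s=g*\phi_s$. For $Y$ with law $\mu$, set
\[
D_s(Y)=|\mu-\mu*\phi_s|(\R^k)=\sup_g|E(g-g_s)(Y)|.
\]
This quantity is at most $C_0$, is convex in $\mu$, and is $2C_0$-Lipschitz for $d_{TV}$. It satisfies $D_{\lambda s}(\lambda Y+y)=D_s(Y)$ for $\lambda>0$. If $s'\le s/2$, then $\phi_s*\phi_{s'}=\phi_s$, and hence
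\begin{equation}\label{mono}
D_{s'}(Y)\le C_0D_s(Y).
\end{equation}

\begin{lemma}\label{crit}
Suppose that the laws $\mu_n$ of $F_n$ converge vaguely to $\mu$, and that $\lim_{s\to0}\limsup_nD_s(F_n)=0$. Then $\mu$ is absolutely continuous and $|\mu_n-\mu|(J)\to0$ for every open ball $J$. If $\mu$ is a probability measure, the convergence holds in total variation on $\R^k$.
\end{lemma}
\proof For fixed $s$, the functions $\mu_n*\phi_s$ converge to $\mu*\phi_s$ pointwise and boundedly, hence in $L^1(J)$. So the restrictions $\mu_n|_J$ form a Cauchy sequence in total variation. Its limit is $\mu|_J$, which is also the limit of $(\mu*\phi_s)|_J$ as $s\to0$. The last claim follows by taking $J$ large.\qed

\begin{lemma}\label{band}
For random vectors $Y,L$ in $\R^k$, $y\in\R^k$ and $0<s'\le s\le R$,
\begin{align*}
|E(g_s-g_{s'})(Y)|\le C\Big\{&E\min\Big(1,\frac{|Y-L|}{s'}\Big)+P(|L-y|>R)+\frac sR\\
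&+\Big(\frac R{s'}\Big)^k\sup_{|\xi|\ge1/s}|Ee^{i\langle\xi,L\rangle}|\Big\}.
\end{align*}
\end{lemma}
\proof Let $\chi=\phi_s-\phi_{s'}$. Since $\int|\chi(\cdot-z)-\chi|\le C\min(1,|z|/s')$, the first term pays for replacing $Y$ by $L$. It remains to bound $\int|u|$, where $u=E\chi(\cdot-L)$. The Fourier transform of $u$ is supported in $\{1/s\le|\xi|\le2/s'\}$. By inversion, the last term bounds the integral over $\{|x-y|\le2R\}$. The integral over the complement is at most $CP(|L-y|>R)+\int_{|z|>R}|\chi|$, and $\int_{|z|>R}|\chi|\le Cs/R$.\qed

\subsection{Additive polynomials}

For $a\in\R^\ell$, put $q_a(x)=\sum_{j=1}^\ell a_jx^j$ and $\psi(a)=\sum_{j=1}^\ell E\min(1,a_j^2X^{2j})$.

\begin{lemma}\label{one}
There are $\alpha\in(0,2]$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that:
\begin{enumerate}
\item[(i)] $D_s(q_a(X))\le\omega(s/|a|)$ for $a\ne0$;
\item[(ii)] $\psi(\lambda a)\ge c\lambda^\alpha\psi(a)$ whenever $\lambda\ge1$ and $|\lambda a|\le1$;
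\item[(iii)] $|Ee^{iq_a(X)}|\le e^{-c\psi(a)}$ for all $a$.
\end{enumerate}
\end{lemma}
\proof (i) For $f\in L^1(\R)$, the image of $f\,dx$ under $q_a$ depends continuously on $a$, in $L^1$, at any $a^0\ne0$. This follows from a change of variables if $f$ is continuous and supported in a compact interval on which $q_{a^0}'\ne0$. Such functions span a dense subspace, and taking images is a contraction, so it holds for all $f$. The densities of $q_a(X)$, $|a|=1$, thus form a compact subset of $L^1$. Convolution by $\phi_s$ tends to the identity uniformly on this set, and (i) follows by scaling.

(ii) Choose $t_0\ge1$ and $A>0$ such that $P(|X|\le t_0)\ge\frac12$ and the ratio in \eqref{feller} is at most $A$ for $t\ge t_0$. If $h$ is a polynomial of degree at most $\ell$ with nonnegative coefficients, then $h(x)\ge(x/t)^\ell h(t)$ on $[0,t]$. Therefore
\begin{equation}\label{tail}
h(t)^2P(|X|>t)\le A\,E[h(|X|)^2;|X|\le t],\qquad t\ge t_0.
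\end{equation}
Let $G(u)=E\min(1,u^2X^{2j})$ and $\alpha=2/(1+A)$. For $0<u\le t_0^{-j}$, \eqref{tail} gives
\[
uG'(u)=2E[u^2X^{2j};|X|\le u^{-1/j}]\ge\alpha G(u).
\]
So $u^{-\alpha}G(u)$ is nondecreasing on $(0,t_0^{-j}]$. As $G$ is nondecreasing, (ii) holds with $c=t_0^{-\ell\alpha}$.

(iii) By the compactness above and the Riemann--Lebesgue lemma, $|Ee^{iq_a(X)}|$ is bounded away from $1$ outside any neighbourhood of $a=0$. Since $\psi\le\ell$, it suffices to treat small $a\neq0$. Take $b\in\R$, factor $q=b+q_a=\gamma\prod_r(x-z_r)$ over $\mathbb C$, and set
\[
q^*(x)=|\gamma|\prod_r(x+|z_r|),\qquad I(t)=E[q^*(|X|)^2;|X|\le t].
\]
By \eqref{tail}, $I(2t)\le(1+4^\ell A)I(t)$ for $t\ge t_0$. Moreover $|q(x)|\ge3^{-\ell}q^*(|x|)$ unless $|x|$ lies in one of the intervals $(|z_r|/2,2|z_r|)$. Hence
\[
I(2t)\le I(t)+9^\ell E[q(X)^2;t<|X|\le2t]
\]
for all but at most $3\ell$ terms $t$ of any geometric progression of ratio $2$. Finally, $|\gamma|\prod_r\max(1,|z_r|)$ is at most the Euclidean norm of the coefficients of $q$ (Landau's inequality). Equivalence of norms then gives $I(2t_0)\le CE[q(X)^2;|X|\le t_0]$. Together, these three estimates yield
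\begin{equation}\label{riesz}
I(t)\le CE[q(X)^2;|X|\le t],\qquad t\ge t_0.
\end{equation}
Let $h(x)=\sum_j|a_j|x^j$, so that $h\le q^*$ on $\R_+$ for every $b$. Define $t>0$ by $h(t)=1$. For small $a$ we have $t\ge t_0$, and $|q_a|\le1$ on $[-t,t]$. By \eqref{tail} and \eqref{riesz}, with $X'$ an independent copy of $X$,
\begin{align*}
\psi(a)&\le CE[h(|X|)^2;|X|\le t]\le C\inf_bE[(b+q_a(X))^2;|X|\le t]\\
&\le CE[(q_a(X)-q_a(X'))^2;|X|,|X'|\le t]\le CE[1-\cos(q_a(X)-q_a(X'))].
\end{align*}
The last expectation is $1-|Ee^{iq_a(X)}|^2$.\qed

From now on $p=\alpha/4$. By (ii), $P(|X|^\ell>t)=O(t^{-\alpha})$, so $\Pol_{d,\ell}\subset L^{2p}$. We measure fluctuations by
\[
\sigma(Q)=\|Q(\X)-Q(\X')\|_p.
\]
Both $\|\cdot\|_p^p$ and $\sigma^p$ are subadditive, and $\sigma(Q)^p\le2\|Q\|_p^p$. By Fubini's theorem, $\|Q-y\|_p\le\sigma(Q)$ for some $y\in\R$.

A polynomial $L=b+\sum_iq_{a_i}(x_i)$, with $b\in\R$ and $a_i\in\R^\ell$, is called {\it additive}. Set $\tau(L)=\max_i|a_i|$ and $\Psi_L(u)=\sum_i\psi(ua_i)$. Then $\Psi_L$ is continuous and nondecreasing on $\R_+$, and $|Ee^{iuL}|\le e^{-c\Psi_L(|u|)}$. Let $\kappa=\frac12\min_{|a|=1}\psi(a)$. If $L$ is nonconstant, there is $s_L>\tau(L)$ with $\Psi_L(1/s_L)=\kappa$.

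\begin{lemma}\label{add}
For nonconstant additive $L$,
\[
cs_L\le\sigma(L)\le\|L(\X)-L(\X')\|_{2p}\le Cs_L.
\]
There is $\e_0>0$ such that $\Psi_L(1/\e)\ge c\e^{-\alpha}$ whenever $\sigma(L)\ge\frac12$ and $\tau(L)\le\e\le\e_0$.
\end{lemma}
\proof The variable $S=L(\X)-L(\X')$ is a sum of independent symmetric terms. Truncate them at $1/u$ and apply Chebyshev's inequality. With Lemma \ref{one}(ii), this gives $P(|S|>1/u)\le C\Psi_L(u)\le C(us_L)^\alpha$ for $u\le1/s_L$, and the upper bound follows. The lower bound comes from
\[
1-e^{-2c\kappa}\le E[1-\cos(S/s_L)]\le2\sigma(L)^p/s_L^p.
\]
In the last claim $s_L\ge c$, and we apply Lemma \ref{one}(ii) to $a_i/s_L$ with $\lambda=s_L/\e$.\qed

\subsection{Comparison of moments}

We use the decoupling theorem of de la Pe\~na and Montgomery-Smith \cite{DM}. Let $U=\sum h_{i_1\dots i_d}(X_{i_1},\dots,X_{i_d})$, the sum being over distinct indices, where the kernels are invariant under simultaneous permutation of indices and arguments. Let $U^{\rm dec}$ be the same sum with the $j$th argument taken from the $j$th of $d$ independent copies of $\X$. Then $P(|U|\ge t)\le C_dP(C_d|U^{\rm dec}|\ge t)$ for all $t>0$, and the same holds with $U$ and $U^{\rm dec}$ exchanged. The passage from sums to polynomials in the next proof is classical, see \cite{KS}.

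\begin{lemma}\label{mom}
For $Q\in\Pol_{d,\ell}$ one has $\|Q\|_q\le C\|Q\|_p$ in each of the following cases: $q=2p$; $q=2$ and $E[X^{2\ell}]<\infty$; $2\le q<\infty$ and $X$ is bounded. In particular, by the Paley--Zygmund inequality,
\begin{equation}\label{pz}
P(|Q|\ge c\|Q\|_p)\ge c.
\end{equation}
\end{lemma}
\proof For additive $L$ we have $\|L(\X)-L(\X')\|_q\le C\sigma(L)$. For $q=2p$ this is Lemma \ref{add}. In the other cases, Khintchine's inequality bounds the left side by $C(\sum|a_i|^2)^{1/2}$, which is at most $Cs_L$ because $\psi(a)\ge c|a|^2$ for $|a|\le1$. A median $y$ of $L$ satisfies $|y|\le C\|L\|_p$ and $\|L-y\|_q\le C\|L(\X)-L(\X')\|_q$. Thus $\|L\|_q\le C\|L\|_p$.

In general we may assume $m\ge d\ge2$. Assign each monomial of $Q$ to a set of $d$ indices containing its variables. This writes $Q$ as a sum $U$ as above, and $U^{\rm dec}$ is additive in each of the $d$ copies of $\X$ separately. Apply the additive case to each copy in turn, exchanging the $L^p$ and $L^q$ norms by Minkowski's integral inequality. We get $\|U^{\rm dec}\|_q\le C\|U^{\rm dec}\|_p$, and decoupling concludes.\qed

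\subsection{Random restrictions}

For $B\subset[m]=\{1,\dots,m\}$, let $\X^B$ be obtained from $\X$ by replacing $X_i$ with $X_i'$ for $i\in B$. A {\it $\rho$-set} is a random set that contains each index with probability $\rho$, independently of everything else.

\begin{lemma}\label{stab}
For each $d$ there is $\theta\in(0,1]$ such that, for every polynomial $Q$ of degree at most $d$ and every $\rho$-set $B$,
\[
P\big(|Q(\X^B)-Q(\X)|>\rho^\theta|Q(\X)|\big)\le C\rho^\theta.
\]
\end{lemma}
\proof The case $d=0$ is trivial. Let $\theta$ be the exponent for $d-1$. We may assume that $\rho$ is small. Put $K=\lfloor\rho^{-\theta/(2d)}\rfloor$. Form disjoint sets $B_1,\dots,B_K$ by sending the indices independently to each $B_j$ with probability $\rho$, and to none of them otherwise. For $w\subset[K]$, set
\[
f(w)=Q\big(\X^{\cup_{j\in w}B_j}\big),\qquad b_j(w)=f(w\cup\{j\})-f(w\setminus\{j\}),\qquad b_j=b_j(\emptyset).
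\]
Given $B_j$ and $(X_i,X_i')_{i\in B_j}$, the variable $b_j$ is a polynomial of degree at most $d-1$ in the other $X_i$. For $j\notin w$, one obtains $b_j(w)$ from it by resampling a $\frac{|w|\rho}{1-\rho}$-set. Hence, outside an event of probability at most $CK^d\rho^\theta\le C\rho^{\theta/2}$, we have $|b_j(w)-b_j|\le C\rho^\theta|b_j|$ for all $j$ and all $|w|\le d-1$. The function $b_j(\cdot)-b_j$ has degree at most $d-1$ on $\{0,1\}^K$. By M\"obius inversion, it is bounded by $CK^{d-1}$ times its maximal modulus on $\{|w|\le d-1\}$. So, outside the same event,
\begin{equation}\label{unate}
|b_j(w)-b_j|\le|b_j|/2\quad\text{for all $j$ and all $w$.}
\end{equation}

Assume \eqref{unate}, relabel so that $|b_1|\ge|b_2|\ge\cdots$, and let $\delta=K^{-1/4}$. We bound the proportion of $w$ such that $|b_j(w)|>\delta|f(w)|$. It is zero if $b_j=0$. Otherwise, these $w$ satisfy $|f(w)|<3|b_j|/(2\delta)$. Freeze the coordinates after the $j$th, and reverse each coordinate $i\le j$ for which $b_i<0$. Then $f$ increases by at least $|b_j|/2$ along every upward edge of $\{0,1\}^j$. Our set thus contains no chain with more than $7/\delta$ elements, so it is a union of at most $7/\delta$ antichains. By Sperner's theorem, its proportion is at most $7/(\delta\sqrt j)$. The average of this bound over $j$ is at most $14\delta$.

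In the original labelling, $(f(w),f(w\triangle\{j\}))$ has the law of $(Q(\X),Q(\X^B))$ for each fixed $(w,j)$. Therefore
\[
P\big(|Q(\X^B)-Q(\X)|>\delta|Q(\X)|\big)\le14\delta+C\rho^{\theta/2},
\]
and the exponent $\theta/(9d)$ works in degree $d$.\qed

Let $e(Q)=\inf\|Q-L\|_p$, the infimum being over additive $L$ in the same variables. Let $Q_B$ be the random polynomial in $(x_i)_{i\in B}$ obtained by substituting $X_i$ for $x_i$ when $i\notin B$. The quantities $\|Q_B\|_p$, $\sigma(Q_B)$ and $e(Q_B)$ are computed with $B$ and these $X_i$ frozen, so they are random.

\begin{lemma}\label{lin}
There is $\theta>0$ such that, for every $Q\in\Pol_{d,\ell}$ and every $\rho$-set $B$,
\[
P\big(e(Q_B)>\rho^\theta\sigma(Q_B)\big)\le C\rho^\theta.
\]
\end{lemma}
\proof First fix $T\in\Pol_{d,\ell}$. Send its variables independently to $B_1$, to $B_2$, or to neither, with probabilities $\frac14,\frac14,\frac12$. Set
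\[
U=T(\X)-T(\X^{B_1}),\qquad V=U-\big(T(\X^{B_2})-T(\X^{B_1\cup B_2})\big).
\]
We claim that
\begin{equation}\label{second}
P(|V|\ge c\,e(T))\ge c.
\end{equation}
Consider $R=T(\X')-T(\X)-\sum_i(T(\X^{\{i\}})-T(\X))$. Given $\X$, it differs from $T(\X')$ by an additive polynomial, so $\|R\|_p\ge e(T)$. By \eqref{pz}, $P(|R|\ge c\,e(T))\ge c$.

Now exchange $X_i$ and $X_i'$ according to independent symmetric signs $\epsilon_i$, which does not change their law, and condition on the values before the exchange. Then $T$ becomes $\sum_{|S|\le d}t_S\epsilon_S$, where $\epsilon_S=\prod_{i\in S}\epsilon_i$, and resampling a coordinate reverses its sign. Thus
\[
R=\sum_S\big((-1)^{|S|}-1+2|S|\big)t_S\epsilon_S,\qquad
V=4\sum_St_S\epsilon_S\ind_{\{|S\cap B_1|\text{ and }|S\cap B_2|\text{ odd}\}}.
\]
Let $W=\sum_{|S|\ge2}t_S^2$. The conditional mean of $R^2$ is at most $CW$, so Chebyshev's inequality gives $P(W\ge c\,e(T)^2)\ge c$. The conditional mean of $V^2$ is at least $cW$. If $B_1,B_2$ are encoded by two more signs per index, $V$ is a polynomial of degree at most $3d$ in independent signs. By the Bonami and Paley--Zygmund inequalities, $V^2\ge cW$ with conditional probability at least $c$. This proves \eqref{second}.

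Comparing both terms of $U$ with an independent copy of $T$ gives $\|U\|_p^p\le2\sigma(T)^p$. By \eqref{second} and Markov's inequality, for any $\delta>0$,
\begin{equation}\label{detect}
e(T)>\delta\sigma(T)\quad\Longrightarrow\quad P(|V|>c\delta|U|)\ge c.
\end{equation}
We apply this conditionally to $T=Q_B$, and then remove the conditioning. Given only $B_1$ and $(X_i,X_i')_{i\in B_1}$, the variable $U$ is a polynomial in the other $X_i$, and $U-V$ is obtained from it by resampling the $\frac\rho{4-\rho}$-set $B_2$. Lemma \ref{stab} gives $P(|V|>\rho^\theta|U|)\le C\rho^\theta$. With \eqref{detect}, we get $P(e(Q_B)>C\rho^\theta\sigma(Q_B))\le C\rho^\theta$. It remains to halve $\theta$.\qed

We shall also need a special case of Talagrand's inequality for control by two points \cite[Theorem 3.1.1]{Ta}. If $B$ is a $\rho$-set and $\mathcal A$ is a family of subsets of $[m]$ with $P(B\in\mathcal A)>0$, then
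\begin{equation}\label{tal}
P\Big(\min_{A,A'\in\mathcal A}|B\setminus(A\cup A')|\ge j\Big)\le2^{-j}P(B\in\mathcal A)^{-2}.
\end{equation}

\section{Proof of Theorem \ref{main}}

In Steps 1 to 5 we assume (a). Keeping $\ell$ fixed, we prove by induction on $d\ge0$ that
\begin{align}
&\lim_{s\to0}\ \sup\{D_s(Q):Q\in\Pol_{d,\ell},\ \sigma(Q)=1\}=0,\tag{$S_d$}\\
&\lim_{t\to0}\ \sup\{P(|Q|\le t\|Q\|_p):Q\in\Pol_{d,\ell},\ Q\ne0\}=0.\tag{$R_d$}
\end{align}
The case $d=0$ is trivial. By scaling, $(S_d)$ extends to $\sigma(Q)\ge\eta$ for any fixed $\eta>0$.

\step{1: one scale} Let $\e$ be small. Let $T\in\Pol_{d,\ell}$ satisfy $\sigma(T)=1$, and let $L$ be additive with $\|T-L\|_p\le\e^5$. Let $0<s\le\e^2$, put $s'=\min(s,\e^4)$, and let $B$ be a $\frac12$-set. We claim that
\begin{align}
\tau(L)>\e&\ \Longrightarrow\ D_s(T)\le\omega(2\e)+C\e^p,\label{high}\\
\tau(L)\le\e&\ \Longrightarrow\ |E(g_s-g_{s'})(T)|+P(\sigma(T_B)<c\e)\le C\e^p.\label{low}
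\end{align}
Suppose that a coefficient vector of $L$ satisfies $|a_i|>\e$. Write $T=A_0+q_A(X_i)$, where $A_0$ and $A$ depend on the other variables. Lemma \ref{add} gives $\|b+q_a(X)\|_p\ge c|a|$ for all $a,b$. So $E|A-a_i|^p\le C\e^{5p}$, and $P(|A|<\e/2)\le C\e^{4p}$. Conditioning on the other variables and using Lemma \ref{one}(i), we obtain \eqref{high}.

Suppose now that $\tau(L)\le\e$. Since $\frac12\le\sigma(L)\le2$, we have $\Psi_L(1/\e)\ge c\e^{-\alpha}$. The first term in \eqref{low} vanishes unless $s'=\e^4$. In that case, apply Lemma \ref{band} with $R=1/\e$ and with $y$ such that $\|L-y\|_p\le2$. The resulting bound is $C(\e^p+\e^3+\e^{-5}e^{-c\e^{-\alpha}})\le C\e^p$.

For the second term, note that $\Psi_{L_B}(1/\e)$ is a sum of independent variables in $[0,\ell]$, with mean at least $c\e^{-\alpha}$. By Chebyshev's inequality it exceeds $\kappa$ with probability at least $1-C\e^\alpha$, and then $\sigma(L_B)\ge c\e$ by Lemma \ref{add}. Also $E\|(T-L)_B\|_p^p\le\e^{5p}$, so $\|(T-L)_B\|_p\le\e^4$ with probability at least $1-\e^p$. The subadditivity of $\sigma^p$ completes the proof of \eqref{low}.

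\step{2: all scales} Let $Q\in\Pol_{d,\ell}$. Put $B_0=[m]$, and let $B_{n+1}$ be a $\frac12$-subset of $B_n$. Let $\G_n$ be generated by $B_0,\dots,B_n$ and $(X_i)_{i\notin B_n}$. Set $T_n=Q_{B_n}$, $\sigma_n=\sigma(T_n)$ and $\e_n=2^{-n\theta/6}$, with $\theta$ as in Lemma \ref{lin}. We show that, for $n_0$ larger than a constant and all $s>0$,
\begin{equation}\label{scales}
D_s(Q)\le\omega(2\e_{n_0})+C\e_{n_0}^p+C_0P(\sigma_{n_0}<s\e_{n_0}^{-2}).
\end{equation}
Define $s_{n_0}=s$ and $s_{n+1}=\min(s_n,\e_n^4\sigma_n)$. Both $s_n$ and $s_{n+1}$ are $\G_n$-measurable. Call $n\ge n_0$ {\it regular} if
\[
0<s_n\le\e_n^2\sigma_n\quad\text{and}\quad e(T_n)\le\e_n^6\sigma_n.
\]
For regular $n$, let $L_n$ be an additive polynomial in the variables of $B_n$ with $\|T_n-L_n\|_p\le\e_n^5\sigma_n$. Taking the first one in a list of those with rational coefficients makes it $\G_n$-measurable. Let $N$ be the first $n\ge n_0$ which is not regular, or for which $\tau(L_n)>\e_n\sigma_n$. This is a stopping time, and $EN<\infty$ because $n$ is not regular when $B_n=\emptyset$.

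Given $\G_n$, the variable $Q$ has the law of $T_n$, and Step 1 applies to $T_n/\sigma_n$ when $n$ is regular. If $N>n$ and $\sigma_{n+1}\ge c\e_n\sigma_n$, then $0<s_{n+1}\le\e_{n+1}^2\sigma_{n+1}$, since $n_0$ is large. So Lemma \ref{lin} and \eqref{low} give
\[
P(N\text{ is not regular})\le P(\sigma_{n_0}<s\e_{n_0}^{-2})+C\sum_{n\ge n_0}\e_n^p.
\]
Now take expectations in
\[
(g_s-g)(Q)=\sum_{n\ge n_0}\ind_{N>n}(g_{s_n}-g_{s_{n+1}})(Q)+\sum_{n\ge n_0}\ind_{N=n}(g_{s_n}-g)(Q),
\]
conditioning the terms of index $n$ on $\G_n$. Use \eqref{low} in the first sum. In the second, use \eqref{high} if $n$ is regular, and the bound $C_0$ otherwise. Since $\e_n$ decreases geometrically, \eqref{scales} follows.

\step{3: $(R_{d-1})$ implies $(S_d)$} Let $\sigma(Q)=1$. For deterministic $B$, put $h(B)=\|Q(\X)-Q(\X^B)\|_p^p$. We first check that
\begin{equation}\label{small}
P\big(\sigma(Q_B)^p\le t\,h(B)\big)\to0\quad\text{as $t\to0$, uniformly in $Q$ and $B$ with $h(B)>0$.}
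\end{equation}
For a fixed value $y$ of $(X_i,X_i')_{i\in B}$, the difference $Q(\X)-Q(\X^B)$ is a polynomial $G_y\in\Pol_{d-1,\ell}$ in $Z=(X_i)_{i\notin B}$. Let $\pi$ be the probability measure with density $\|G_y\|_p^p/h(B)$ with respect to the law of $y$. Then
\[
\frac{\sigma(Q_B)^p}{h(B)}=\int\frac{|G_y(Z)|^p}{\|G_y\|_p^p}\,\pi(dy).
\]
If this is at most $t$, the integrand is at most $2t$ on a set of $\pi$-measure at least $\frac12$. So the probability in \eqref{small} is at most $2\int P(|G_y(Z)|^p\le2t\|G_y\|_p^p)\,\pi(dy)$, and $(R_{d-1})$ applies.

Fix a large $n=n_0$, let $\rho=2^{-n}$, and distinguish two cases.

If $h(\{i\})>\rho/(6n)$ for some $i$, write $Q=A_0+q_A(X_i)$ as in Step 1. Then $\sigma(Q_{\{i\}})\le C|A|$ and $D_s(Q)\le\omega(\sqrt s)+C_0P(|A|<\sqrt s)$. By \eqref{small}, this tends to $0$ with $s$, uniformly over such $Q$.

Otherwise, $h(\{i\})\le\rho/(6n)$ for all $i$. The function $h$ is subadditive over disjoint sets. Also $h(B)\le2h(B')$ for $B\subset B'$, as one sees by replacing the variables of $B'$ with a third copy. Split $[m]$ uniformly at random into $2^n$ classes. Each class has the law of $B_n$, and $h([m])=1$, so one of them has $h\ge\rho$. Thus $P(h(B_n)\ge\rho)\ge\rho$. Let $\mathcal A=\{A:h(A)\le\rho/8\}$. For $A,A'\in\mathcal A$ and any $B$,
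\[
h(B)\le\frac\rho2+\frac\rho{6n}|B\setminus(A\cup A')|.
\]
Applying \eqref{tal} with $j=3n$, we find $\rho\,P(B_n\in\mathcal A)^2\le\rho^3$, that is, $P(h(B_n)\le\rho/8)\le\rho$. On the complementary event we use \eqref{small}, given $B_n$, to bound the last term of \eqref{scales}.

The two cases together give
\[
\limsup_{s\to0}\sup_QD_s(Q)\le\omega(2\e_n)+C\e_n^p+C_02^{-n}.
\]
Letting $n\to\infty$ proves $(S_d)$.

\step{4: $(S_d)$ implies $(R_d)$} Let $\|Q\|_p=1$, let $t\le\frac14$, and let $\eta$ be small. If $\sigma(Q)<\eta$, there is $y$ with $\|Q-y\|_p<\eta$. Then $|y|\ge\frac12$, and $P(|Q|\le t)\le(4\eta)^p$. If $\sigma(Q)\ge\eta$, use $P(|Q|\le t)\le D_s(Q)+Ct/s$ with $s=\sqrt t$. Letting $t\to0$ and then $\eta\to0$ proves $(R_d)$. The induction is complete.

\step{5: (a) implies (b)} The case $\mu=0$ is clear. Otherwise $\liminf_n\sigma(Q_n)>0$. Indeed, if $\sigma(Q_n)\to0$ along a subsequence, then $F_n-y_n\to0$ in probability along it for some constants $y_n$, and $\mu$ is zero or a unit point mass. Now $(S_d)$ and Lemma \ref{crit} give (b), as well as the last assertion of the theorem.

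\step{6: (b) implies (a)} The choice $F_n=X_1$ shows that $X$ has a density. Suppose that the ratio in \eqref{feller} tends to infinity along some $t_n\to\infty$. Let $r_n=\lceil1/P(|X|>t_n)\rceil$ and
\[
F_n=t_n^{-\ell}\sum_{i=1}^{2r_n}(-1)^iX_i^\ell.
\]
The terms with $|X_i|\le t_n$ add up to a centered variable of variance at most $2r_nt_n^{-2\ell}E[X^{2\ell};|X|\le t_n]$, which tends to $0$. With probability tending to $e^{-2}$ there is no other term. With probability tending to $2e^{-2}$ there is exactly one, and its modulus exceeds $1$. Any vague limit point $\mu$ of the laws of $F_n$ thus satisfies $e^{-2}\le\mu(\{0\})\le1-2e^{-2}$. This contradicts (b).\qed

\section{Proof of Theorem \ref{vector}}

In Steps 1 to 4 we assume that, for some integer $M$, the density of $X$ is bounded by $M$ and supported in $[-M,M]$. Then (a) holds for every $\ell$. By Lemma \ref{mom}, $(R_d)$ holds in every degree with any norm $\|\cdot\|_q$, $1\le q<\infty$, in place of $\|\cdot\|_p$. For polynomials $T$ of bounded degree with values in any Euclidean space,
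\begin{equation}\label{poinc}
\|T\|_q\le C\|T\|_2,\qquad c\|\nabla T\|_2\le\|T-ET\|_2\le C\|\nabla T\|_2.
\end{equation}
The first bound follows from Lemma \ref{mom} and Minkowski's inequality. For the others, we may take $T$ scalar. Write ${\rm Var}_i$ for the variance in $X_i$ alone. The Hoeffding decomposition gives ${\rm Var}\,T\le\sum_iE\,{\rm Var}_iT\le(\deg T){\rm Var}\,T$, and $E\,{\rm Var}_iT$ is comparable to $E(\partial_iT)^2$ by equivalence of norms in one variable.

For an $\R^k$-valued polynomial $Q$, put $v_i=\partial_iQ$ and $\Gamma(Q)=\sum_iv_iv_i^{\top}$. In Steps 1 and 2 we prove that, for every $b>0$,
\begin{equation}\label{nondeg}
\lim_{s\to0}\ \sup\{D_s(Q):\deg Q\le d,\ \|Q\|_2\le b,\ E\det\Gamma(Q)\ge1/b\}=0.
\end{equation}
In these two steps constants may depend on $b$. Let $\tau_i=\|v_i\|_2$. By \eqref{poinc}, $\sum\tau_i^2$ is bounded above and below. After rescaling, reordering and discarding absent variables, we may assume that $\sum\tau_i^2=1$ and $\tau_1\ge\dots\ge\tau_m>0$. Fix $\eta>0$.

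\step{1: selection of a few variables} Given $\beta>0$, let $\Lambda$ be the union of the dyadic intervals $J\subset[-M,M)$ of length at most $1$ such that $P(X\in J)<\beta|J|$. The maximal ones are disjoint, so $P(X\in\Lambda)\le2M\beta$.

We shall find $\lambda,\beta,K,C_\eta$, independent of $Q$, and a deterministic set $S$ of at most $K$ indices, with the following property. With probability at least $1-4\eta$, for all $t>0$ and all unit vectors $\xi$,
\begin{equation}\label{alt}
\max_{j\in S}|\langle v_j,\xi\rangle|\ge\sqrt\lambda\,t
\quad\text{or}\quad
\sum_{i\notin S,\ X_i\notin\Lambda}\min\Big(1,\frac{\langle v_i,\xi\rangle^2}t\Big)\ge\frac\lambda t-C_\eta.
\end{equation}

Apply $(R_{2kd})$ to $\det\Gamma(Q)$ and Markov's inequality to the trace. This gives $\lambda>0$ such that $\Gamma(Q)\ge4\lambda I$ with probability at least $1-\eta$. By \eqref{poinc}, $Y=\sum_i|v_i|^4/\tau_i^2$ has bounded mean, so $Y\le C/\eta$ with probability at least $1-\eta$. By the Cauchy--Schwarz inequality, $\sum_i|v_i|^2\ind_{X_i\in\Lambda}$ has mean at most $C\sqrt\beta$. We choose $\beta$ so that this sum is at most $\lambda$ with probability at least $1-\eta$.

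Cut $[0,1)$ into consecutive intervals of lengths $\tau_1^2,\dots,\tau_m^2$. Let $i(u)$ be the index of the one containing $u$, and put $w(u)=v_{i(u)}/\tau_{i(u)}$. Then $\Gamma(Q)=\int_0^1ww^\top$ and $Y=\int_0^1|w|^4$. For $a\le K$, draw $u_a$ uniformly in $I_a=[\frac{a-1}K,\frac aK)$, independently of everything else, and set
\[
Z_j=\sum_{a\le j}\Big(\int_{I_a}ww^\top-\frac1Kw(u_a)w(u_a)^\top\Big).
\]
Given $\X$, the summands are independent and centered. Doob's inequality gives $E\max_j|Z_j|^2\le4EY/K$, in Hilbert--Schmidt norm. Fix values of the $u_a$ for which this bound holds with the expectation taken over $\X$ only, and let $S=\{i(u_a):a\le K\}$. For $K$ large, $\max_j|Z_j|+(Y/K)^{1/2}\le\lambda$ with probability at least $1-\eta$.

Suppose that these four events occur. Given $t$, the indices $a$ with $\tau_{i(u_a)}>t$ form a segment $\{1,\dots,j\}$, possibly empty. On the intervals $I_a$ with $a\ge j+2$ we have $\tau_{i(u)}\le t$. If $j<K$, then $\int_{I_{j+1}}|w|^2\le(Y/K)^{1/2}$. Therefore
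\[
4\lambda\le\langle\Gamma(Q)\xi,\xi\rangle\le2\lambda+t^{-2}\max_{i\in S}\langle v_i,\xi\rangle^2+\sum_{\tau_i\le t,\ X_i\notin\Lambda}\langle v_i,\xi\rangle^2.
\]
If the first alternative in \eqref{alt} fails, the last sum is at least $\lambda$. The second alternative then follows from $\min(1,z)\ge z-z^2$, from $\sum_{\tau_i\le t}|v_i|^4\le t^2Y$, and from $|S|\le K$.

\step{2: proof of \eqref{nondeg}} Let $U_{j,n}$ be independent and uniform on $[-1,1]$. Put $\tilde X_j=X_j+\sum_{n>n_0}2^{-n}U_{j,n}$ for $j\in S$, and $\tilde X_i=X_i$ for $i\notin S$. Translations are continuous in $L^1$, so $d_{TV}(\tilde\X,\X)\le\eta$ for $n_0$ large, independently of $Q$. In this step $v_i$ is evaluated at $\tilde\X$, so \eqref{alt} holds with probability at least $1-5\eta$. Let $F=Q(\tilde\X)$.

For $n\ge n_0$, write $r=2^{-n}$. Let $\G_n$ be generated by $X_j$ and $U_{j,n'}$ for $j\in S$, $n'\le n$, and by the dyadic intervals of length $r$ containing the other $X_i$. Given $\G_n$, the variables $V_i=(\tilde X_i-E[\tilde X_i|\G_n])/r$ are independent, centered and bounded by $1$. Set
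\[
v_i^n=E[v_i|\G_n],\qquad L_n=E[F|\G_n]+r\sum_iV_iv_i^n.
\]
We claim that
\begin{equation}\label{taylor}
E\sum_i|v_i|^2\le C_\eta,\qquad E\sum_i|v_i-v_i^n|^2\le C_\eta r^2,\qquad E|F-L_n|^2\le C_\eta r^4.
\end{equation}
For $T$ of degree at most $d$, let $|T|_i$ be the supremum of $|T|$ when the coordinates in $S\cup\{i\}$ range over $[-M-1,M+1]$, the others being those of $\X$. Equivalence of norms in $K+1$ variables gives $E|T|_i^2\le C_\eta\|T\|_2^2$, whence the first bound. Resampling $\tilde X_i$ given $\G_n$ moves it by at most $2r$. This changes $\nabla Q$ by at most $2r|\partial_i\nabla Q|_i$, and changes $F-L_n$ by at most $2r|v_i-v_i^n|+2r^2|\partial_i^2Q|_i$. Since $\|\nabla^2Q\|_2\le C$, the conditional Efron--Stein inequality gives the second bound, and then the third.

Let $s_n=r^{3/2}$, and consider the $\G_n$-measurable event
\[
A_n=\Big\{\sup_{|\zeta|\ge1/s_n}\big|E[e^{i\langle\zeta,L_n\rangle}|\G_n]\big|\le r^{2k}\Big\}.
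\]
We check that, for $n_0$ large, $A_n$ occurs as soon as \eqref{alt} holds and $\sum_i|v_i-v_i^n|^2\le r$. Let $|\zeta|\ge1/s_n$, so that $r|\zeta|\ge r^{-1/2}$. Use \eqref{alt} with $\xi=\zeta/|\zeta|$ and $t=r^{1/4}$.

In the first alternative, $r|\langle v_j^n,\zeta\rangle|\ge\sqrt\lambda\,r^{-1/4}-1$ for some $j\in S$. The characteristic function of $V_j$ is $\prod_{l\ge1}\sin(2^{-l}u)/(2^{-l}u)$. It decays faster than any power of $u$, which is enough.

In the second alternative, consider $i\notin S$ with $X_i\notin\Lambda$. The conditional density of $V_i$ is at most $M/\beta$. So is that of the difference of two copies of $V_i$, which lives on $[-2,2]$. The measure of $\{z\in[-2,2]:1-\cos uz\le\gamma\min(1,u^2)\}$ tends to $0$ with $\gamma$, uniformly in $u\neq0$. Hence $|E[e^{iuV_i}|\G_n]|\le e^{-c_\eta\min(1,u^2)}$. Summing over these $i$, and using $r^2|\zeta|^2\ge1/t$,
\[
\sum_i\min\big(1,r^2\langle v_i^n,\zeta\rangle^2\big)\ge\frac12\Big(\frac\lambda t-C_\eta\Big)-\frac rt\ge\frac\lambda4r^{-1/4},
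\]
which is again enough.

Let $N$ be the first $n\ge n_0$ for which $A_n$ fails. By \eqref{taylor}, $P(N<\infty)\le5\eta+C_\eta2^{-n_0}$. Apply Lemma \ref{band} given $\G_n$, with $R=1$ and $y=E[F|\G_n]$. Together with \eqref{taylor}, it gives
\[
\big|E[\ind_{N>n}(g_{s_n}-g_{s_{n+1}})(F)]\big|\le C_\eta2^{-n/2}.
\]
We sum over $n\ge n_0$, using that $g_s\to g$ pointwise and boundedly as $s\to0$. This yields $D_{s_{n_0}}(F)\le5C_0\eta+C_\eta2^{-n_0/2}$. Fix $n_0$ large, return from $\tilde\X$ to $\X$, and use \eqref{mono}. We obtain $D_s(Q)\le C\eta$ for all $s\le s_{n_0}/2$, which proves \eqref{nondeg}.

\step{3: the degenerate case} Suppose that $Q_n$ has degree at most $d$, converges in law to $F_\infty$, and satisfies $E\det\Gamma(Q_n)\to0$. By tightness, \eqref{pz} and Lemma \ref{mom}, $Q_n$ is bounded in every $L^q$, so all its moments converge. We show that, for every integer $N$,
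\begin{equation}\label{dim}
\dim\{H(F_\infty):\deg H\le N\}\le\binom{Nd+k-1}{k-1},
\end{equation}
the dimension being taken in $L^2$. The argument is an approximate form of the dimension count behind Perron's theorem on algebraic dependence.

We drop the index $n$. We write $Q^a$ for the components of $Q$, and $Q^J=(Q^a)_{a\in J}$. Along a subsequence, $E\det\Gamma(Q^J)$ converges for every $J\subset[k]$, the empty determinant being $1$. Fix a maximal $J$ for which the limit is positive. Then $|J|\le k-1$. Let $\Delta=\det\Gamma(Q^J)$.

Call a sequence of random tensors of fixed order {\it bounded} if it has the form $T/\Delta^j$, where $j$ is fixed and $T$ is a polynomial of bounded degree and bounded $L^2$ norm. Call it {\it negligible} if moreover $\|T\|_2\to0$. By \eqref{poinc}, bounded sequences are stable under sums, tensor products, contraction of one tensor with another, and $\nabla$. Negligible sequences are stable under sums, under $\nabla$, and under product or contraction with a bounded sequence. They tend to $0$ in probability, because $1/\Delta$ is tight by $(R_{2kd})$. We write $\equiv$ for equality up to a negligible sequence.

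For $a\in J$, the vector $w_a=\sum_{b\in J}(\Gamma(Q^J)^{-1})_{ab}\nabla Q^b$ is bounded, and $\langle w_a,\nabla Q^b\rangle=\ind_{a=b}$ for $b\in J$. Put $\delta_aG=\langle w_a,\nabla G\rangle$. Let $\mathcal C$ be the algebra of bounded scalar sequences $G$ such that
\begin{equation}\label{chain}
\nabla G\equiv\sum_{a\in J}(\delta_aG)\nabla Q^a.
\end{equation}
It contains the constants and $Q^a$, $a\in J$. It also contains $Q^j$ for $j\notin J$. Indeed, $\Delta$ times the difference of the two sides of \eqref{chain} is then a polynomial of squared length $\Delta\det\Gamma(Q^{J\cup\{j\}})$. This tends to $0$ in $L^1$, by maximality of $J$ and Lemma \ref{mom}.

Let $G\in\mathcal C$. Differentiating \eqref{chain} and using the symmetry of Hessians, we get
\[
\sum_a\nabla\delta_aG\otimes\nabla Q^a\equiv\sum_a\nabla Q^a\otimes\nabla\delta_aG.
\]
Contracting the second factor with $w_b$ gives $\nabla\delta_bG\equiv\sum_a(\delta_b\delta_aG)\nabla Q^a$. A further contraction with $w_a$ gives $\delta_a\delta_bG\equiv\delta_b\delta_aG$. Hence $\delta_bG\in\mathcal C$. By induction on $j$,
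\begin{equation}\label{jet}
\nabla^jG\equiv\sum_{\gamma\in\mathbb N^J,\ |\gamma|\le j}(\delta^\gamma G)\,T_{j,\gamma},
\end{equation}
with bounded tensors $T_{j,\gamma}$ that do not depend on $G\in\mathcal C$.

Take polynomials $H_1,\dots,H_R$ of degree at most $N$, where $R$ exceeds the right side of \eqref{dim}. Each $H_i(Q)$ belongs to $\mathcal C$. For $z\in\R^R$, put $G_z=\sum_iz_iH_i(Q)$. At almost every sample point, the conditions $\delta^\gamma G_z=0$, $|\gamma|\le Nd$, are fewer than $R$ linear equations in $z$. So \eqref{jet} implies that
\begin{equation}\label{jetsmall}
\min_{|z|=1}\sum_{j=0}^{Nd}|\nabla^jG_z(\X)|\to0\quad\text{in probability.}
\end{equation}

For each $j$, the tensors $\nabla^jG_z-E\nabla^jG_z$ form a subspace of $L^2$ of dimension at most $R$. Apply Markov's inequality to the sum of the squared lengths of an orthonormal basis of it. With probability at least $\frac12$, we then have, simultaneously for all $z$ and all $j\le Nd$,
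\[
|\nabla^jG_z(\X)-E\nabla^jG_z|\le C\|\nabla^jG_z-E\nabla^jG_z\|_2,
\]
where $C$ may depend on $R$ and $N$. On this event, \eqref{poinc} gives
\[
\|\nabla^jG_z\|_2\le|\nabla^jG_z(\X)|+C\|\nabla^{j+1}G_z\|_2.
\]
Since $\nabla^{Nd+1}G_z=0$, it follows that $\|G_z\|_2\le C\sum_j|\nabla^jG_z(\X)|$ for all $z$. By \eqref{jetsmall}, $\min_{|z|=1}\|G_z\|_2\to0$. The Gram matrix of the $H_i(F_\infty)$ is therefore singular, which proves \eqref{dim}.

\step{4: the degree of the equation} Let $\mathcal Z$ be the set of laws on $\R^k$ that satisfy (i). We show that the limit in Step 3 belongs to $\mathcal Z$. For large $N$ the bound \eqref{dim} is less than $\binom{N+k}k$, so the components of $F_\infty$ satisfy a nontrivial polynomial equation. Choose a minimal subfamily with this property. Its law has no density. By \eqref{nondeg} and Lemma \ref{crit}, $E\det\Gamma$ tends to $0$ for the corresponding components of $Q_n$. Replacing $k$ by a smaller number, we may thus assume that the subfamily is the whole vector.

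By Theorem \ref{main}, each $H(F_\infty)$ is constant or has a density, so it vanishes with probability $0$ or $1$. The nonzero ideal $\{H:H(F_\infty)=0\text{ a.s.}\}$ is therefore prime. By minimality its quotient has transcendence degree $k-1$. So it has height one, and it is generated by a single polynomial, of degree $\nu$ say. The left side of \eqref{dim} is then
\[
\binom{N+k}k-\binom{N-\nu+k}k\sim\frac{\nu N^{k-1}}{(k-1)!},\qquad N\to\infty.
\]
It follows that $\nu\le d^{k-1}$, as required.

We record a consequence. Let $\mathcal K$ be a weakly closed set of laws, disjoint from $\mathcal Z$, all of which give mass at least $\frac12$ to one fixed ball. Then
\begin{equation}\label{unif}
\lim_{s\to0}\ \sup\{D_s(Q):\deg Q\le d,\ \text{the law of $Q$ is in }\mathcal K\}=0.
\end{equation}
Indeed, $\|Q\|_2$ is bounded on this family by $(R_d)$. Moreover $E\det\Gamma(Q)$ is bounded below, since otherwise a subsequence would converge to a law in $\mathcal K\cap\mathcal Z$. So \eqref{nondeg} applies.

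\step{5: conclusion} Let now $X$ have an arbitrary density $f$, with $E[X^{2\ell}]<\infty$. Cases (i) and (ii) exclude each other, because the zero set of a nonzero polynomial is Lebesgue-null. Assume that the law $\mu$ of $F_\infty$ is not in $\mathcal Z$. The set $\mathcal Z$ is weakly closed, as one sees by normalizing the coefficients of $H$ and extracting a convergent subsequence. Hence a small closed $d_{FM}$-ball $\mathcal K$ around $\mu$ satisfies the assumptions of \eqref{unif}. By tightness, \eqref{pz} and Lemma \ref{mom}, $\sup_nE|F_n|^2<\infty$.

Let $A=\{x:|x|\le M,\ f(x)\le M\}$, with $M$ large. Put $U_i=X_i$ if $X_i\in A$. Otherwise, draw $U_i$ independently from the law of $X$ given $X\in A$. The $U_i$ are i.i.d., with a bounded and compactly supported density. They are independent of the $\sigma$-field $\mathcal H$ generated by the variables $\ind_{X_i\notin A}$ and $X_i\ind_{X_i\notin A}$. Furthermore, $\|U_i^j-X_i^j\|_2\to0$ as $M\to\infty$, for $j\le\ell$.

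Let $Z_i=(X_i^j-EX^j)_{1\le j\le\ell}$, and expand $F_n=\sum_{|S|\le d}c_S(\bigotimes_{i\in S}Z_i)$, where the $c_S$ are linear maps. Let $\tilde F_n$ be the same expression with $(U_i^j-EU_i^j)_{j}$ in place of $Z_i$. Terms with different $S$ are orthogonal, both in $F_n$ and in $F_n-\tilde F_n$. The covariance matrix of $Z_i$ is invertible, so $\sum_S|c_S|^2\le CE|F_n|^2$. Consequently $\sup_n\|F_n-\tilde F_n\|_2\to0$ as $M\to\infty$.

Let $\mu_n^{\mathcal H}$ be the law of $F_n$ given $\mathcal H$. Since $\tilde F_n$ is independent of $\mathcal H$,
\[
E\,d_{FM}(\mu_n^{\mathcal H},\mu)\le2E|F_n-\tilde F_n|+d_{FM}(F_n,F_\infty).
\]
Given $\eta>0$, we can thus fix $M$ so that $P(\mu_n^{\mathcal H}\in\mathcal K)\ge1-\eta$ for all large $n$. Given $\mathcal H$, the vector $F_n$ is a polynomial of degree at most $d$ in the $U_i$. By \eqref{unif} for the $U_i$ and the convexity of $D_s$,
\[
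\limsup_{s\to0}\ \limsup_{n\to\infty}D_s(F_n)\le C_0\eta.
\]
As $\eta$ is arbitrary, Lemma \ref{crit} gives (ii).\qed

\end{document}
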